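# Polynomial Lower Bounds for Alternating SVD Methods for Matrix Completion and Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the number of singular value decompositions (SVDs) needed to solve nuclear norm matrix completion and robust principal component analysis (RPCA) for $n\times n$ matrices. The bounds hold, for infinitely many $n$, for all methods that form their iterates from the data by matrix products, functions of singular values and entrywise maps. These maps may be arbitrary and tuned to the instance, but they may not use the position of an entry or break ties between singular values. Our main result is that, after $k$ SVDs, every completion available to such a method can have nuclear norm $n^{1/5}/(16(k+1)^2)$ times the minimum or more. Hence a constant-factor approximation takes $\Omega(n^{1/10})$ SVDs, even when nuclear norm minimization exactly recovers an incoherent low-rank matrix. The same number is needed for RPCA with missing entries. For $k=O(\sqrt n)$ we also show that two known bounds are optimal in this class up to absolute constants: the $O(1/k)$ bound of Goldfarb, Ma and Scheinberg for fully observed RPCA, including its dependence on $n$, and the $O(1/k^2)$ bound for regularized matrix completion.

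## 1. Introduction

This paper concerns the convex problem
$$\min_{X\in\mathbb R^{n\times n}} F(X)\equiv\|X\|_*+\rho\,\|M-\Omega\circ X\|_1. \tag{1.1}$$
Here $\Omega\in\{0,1\}^{n\times n}$ marks the observed entries, $M=\Omega\circ M$ holds their values, and $\circ$ is the entrywise product. The norm $\|\cdot\|_*$ is the sum of the singular values, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. We allow $\rho=\infty$, which imposes $\Omega\circ X=M$. Three examples will be studied.

**Example 1. Matrix completion.** For $\rho=\infty$, (1.1) asks for a completion of minimum nuclear norm [8]. For $\rho=1/\sqrt n$ it is RPCA with missing data, which tolerates gross errors in the observed entries [7], [12, Section 5.2].

**Example 2. Fully observed RPCA.** If $\Omega$ is the all-ones matrix $J$ and $\rho=1/\sqrt n$, then (1.1) splits $M$ into a low-rank part $X$ and a sparse part $M-X$ [7].

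**Example 3. Regularized matrix completion.** For noisy observations one replaces (1.1) by
$$\min_{X\in\mathbb R^{n\times n}} G(X)\equiv\tfrac12\|M-\Omega\circ X\|_F^2+\lambda\|X\|_*,\qquad\lambda>0. \tag{1.2}$$

We write $F^*$ and $G^*$ for the optimal values. In each example one term has a proximal map computed by an SVD, and the other has one computed entry by entry. Many algorithms alternate between these two kinds of steps. Among them are singular value thresholding [5], augmented Lagrangian methods [15], FISTA [3], and the alternating linearization methods ALM and FALM of Goldfarb, Ma and Scheinberg [12].

Combined with Nesterov's smoothing [17], the analysis in [12] gives an error of $O(\sqrt n\,\|X^*\|_F/k)$ for RPCA after $k$ SVDs, where $X^*$ is a solution. Thus $O(\sqrt n)$ SVDs suffice for a constant-factor approximation in the following sense.

**Definition 1.1.** For $C\ge1$, a matrix $X$ is a *$C$-approximate solution* of (1.1) if $F(X)\le CF^*$.

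The experiments in [12] suggest that much more might be true. On random instances with missing data, ALM stopped after 35 to 37 iterations at both sizes tested. One may therefore ask whether some choice of step sizes, continuation rule or shrinkage function gives a bound free of $n$, or a rate better than $1/k$.

Known oracle lower bounds do not answer this. Woodworth and Srebro [21] proved that the rates $1/k$ and $1/k^2$ are optimal for sums of Lipschitz and of smooth functions accessed through proximal oracles. Their examples, like those of Arjevani and Shamir [1], divide Nesterov's chain [16] between the summands. Jang, Das Gupta and Ryu [13] found the exact constant for proximal gradient methods, and Ouyang and Xu [19] treated linear constraints. In all these results the adversary chooses the functions or a general linear operator. In (1.1) and (1.2) the norms are fixed and known, and only $M$ and $\Omega$ can be chosen. Such structure can help: for sufficiently sparse corruptions of an incoherent matrix, a nonconvex thresholding method converges linearly [18]. Lower bounds that allow general entrywise nonlinearities are known for estimation problems with random data [9], but they do not allow SVDs of the iterates.

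Alternating between matrix algebra and entrywise operations has been studied in connection with graph isomorphism. It is essentially the walk refinement of Lichter, Ponomarenko and Schweitzer [14]. They showed that it stabilizes in $O(n)$ rounds, and that Fürer's graphs [11] need $\Omega(n)$ rounds. Qian and Morris [20] related the stable colorings of a similar refinement to solutions of semidefinite programs. These results concern exact stabilization. They do not exclude a nearly optimal matrix being available after a few rounds.

**Our contribution.** We prove three lower bounds for the class of *alternating SVD methods* defined in Section 2. One round of such a method may contain any number of SVDs and matrix products, followed by any entrywise maps.

1. If $n^{1/5}$ is a power of two and at least $8(k+1)$, then $k$ rounds cannot guarantee an approximation factor below $n^{1/5}/(16(k+1)^2)$ in Example 1 (Theorem 3.4). This rules out a worst-case bound that is independent of $n$, or even $n^{o(1)}$.
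2. If $\sqrt n$ is a power of two and at least $48(2k+1)$, then the error in Example 2 can be $\sqrt n\,\|X^*\|_F/(56(k+1))$ or more (Theorem 4.4). FALM is therefore optimal up to a factor of 112.
3. For the same $n$ and $k$, the error in Example 3 can be $\|X^*\|_F^2/(32(k+1)^2)$ or more (Theorem 4.5).

We know of no published bounds of this kind for these problems. The class excludes randomized and coordinate methods, and we do not close the gap between $n^{1/10}$ and $n^{1/2}$ rounds in the first result.

**Organization.** Section 2 defines the methods and describes subspaces that their steps preserve. Section 3 proves the bound for matrix completion. Section 4 proves the two tight bounds. Section 5 concludes.

## 2. Alternating SVD Methods

For a set $\mathcal D$ of real $n\times n$ matrices, let $\operatorname{Alg}(\mathcal D)$ be the smallest linear space that contains $\mathcal D$ and $I$ and is closed under products and transposition. Let $\operatorname{Ent}(\mathcal D)$ be the set of all matrices $X$ of the form
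$$X_{ij}=\varphi(D^1_{ij},\dots,D^m_{ij}),$$
where $m\ge1$, $D^1,\dots,D^m\in\mathcal D$, and $\varphi:\mathbb R^m\to\mathbb R$ is any function.

> **Algorithm 1: Alternating SVD method with $k$ rounds**
>
> Set $\mathcal E_0:=\operatorname{Ent}\{I,\Omega,M\}$.
>
> For $j=1,\dots,k$, set $\mathcal S_j:=\operatorname{Alg}(\mathcal E_{j-1})$ and $\mathcal E_j:=\operatorname{Ent}(\mathcal S_j)$.
>
> Return any $X\in\mathcal E_k$.

If $X=U\operatorname{Diag}(\gamma)V^\top$ is an SVD and $\varphi(0)=0$, then $U\operatorname{Diag}(\varphi(\gamma))V^\top=X\,p(X^\top X)$ for an interpolating polynomial $p$. So $\operatorname{Alg}(\mathcal D)$ is closed under soft and hard singular value thresholding, and under pseudoinversion.

Our lower bounds hold for *every* $X\in\mathcal E_k$. Step sizes, thresholds, momentum, line searches and skipping decisions may therefore depend on the instance in any way.

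We first record the known upper bounds in this notation.

**Proposition 2.1.** *Let $k\ge1$, let $X^*$ solve the problem in question, and let $R=\|X^*\|_F$.*

*(i) For (1.1), some $X\in\mathcal E_k$ satisfies*
$$F(X)-F^*\le\frac{2\sqrt n\,R}{k+1}\le\frac{2\sqrt n}{k+1}\,F^*.$$
*If $\rho=1/\sqrt n$, one can take the $k$-th iterate of FALM on a smoothed problem.*

*(ii) For (1.2), some $X\in\mathcal E_k$ satisfies $G(X)-G^*\le2R^2/(k+1)^2$.*

*Proof.* Assume $R>0$ and start from $0$. An iteration of FALM or FISTA takes one round. Part (ii) is the bound for FISTA with Lipschitz constant 1 [3], [2, Theorem 10.34].

For (i), smoothing with parameter $\sigma$ gives $1/\sigma$-Lipschitz gradients. It lowers the two terms of $F$ by at most $\sigma n/2$ and $\sigma n^2\rho^2/2$, respectively [12, Section 5]. The proofs of [12, Corollary 3.5] and, for a constant step, of [2, Theorem 10.34] use the minimizer only as a comparison point. We may therefore compare with $X^*$.

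For $\rho=1/\sqrt n$, FALM with both terms smoothed and step $\sigma$ gives
$$F(X)-F^*\le \frac{R^2}{\sigma(k+1)^2}+\sigma n.$$
For any $\rho$, FISTA with only the nuclear norm smoothed gives $2R^2/(\sigma(k+1)^2)+\sigma n/2$. Both bounds have minimum $2\sqrt nR/(k+1)$ over $\sigma$. Finally, $R\le\|X^*\|_*\le F^*$. ∎

All our examples lie in one commutative algebra. Let $A$ and $B$ be finite vector spaces over $\mathbb F_2$, with fixed bases, and let $n=|A||B|$. In either space write $\chi_a(\xi)=(-1)^{a\cdot\xi}$.

For $a\in A$, let $P_a$ be the permutation matrix of the translation $u\mapsto u+a$ of $A$. For $b\in B$, let $h_b=|B|^{-1/2}\chi_b\in\mathbb R^B$ and $Q_b=h_bh_b^\top$. We call a pair $(a,b)$ a *cell* and put
$$K_{a,b}=P_a\otimes Q_b .$$
The *type* of the matrix position $((u,t),(u',t'))$ is $(u+u',t+t')$. Each type occurs exactly once in each row and each column. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry.

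**Lemma 2.2.** *The matrices $K_{a,b}$ are symmetric and mutually orthogonal, with $\|K_{a,b}\|_F^2=|A|$. They satisfy*
$$K_{a,b}K_{a',b'}=\delta_{bb'}K_{a+a',b},\qquad K_{a,b}\circ K_{a',b'}=|B|^{-1}\delta_{aa'}K_{a,b+b'}, \tag{2.1}$$
*and $I=\sum_bK_{0,b}$, $J=|B|\sum_aK_{a,0}$. If $X=\sum x_{a,b}K_{a,b}$, then its eigenvalues, indexed by $(\xi,b)\in A\times B$, and its entries of type $(a,\tau)$ are, respectively,*
$$\sum_ax_{a,b}\,\chi_a(\xi)\qquad\text{and}\qquad|B|^{-1}\sum_bx_{a,b}\,\chi_b(\tau). \tag{2.2}$$

*Proof.* The $P_a$ are symmetric, have disjoint supports, and sum to the all-ones matrix. They satisfy $P_aP_{a'}=P_{a+a'}$ and $P_a\chi_\xi=\chi_a(\xi)\chi_\xi$. The $h_b$ form an orthonormal basis, and the $(t,t')$ entry of $Q_b$ is $|B|^{-1}\chi_b(t+t')$. All the claims follow by taking Kronecker products. ∎

For $T\subseteq A\times B$, let $\mathcal M(T)=\operatorname{span}\{K_{a,b}:(a,b)\in T\}$.

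- $T$ is *S-closed* if $\{a:(a,b)\in T\}$ is a subgroup for every $b$.
- $T$ is *E-closed* if $\{b:(a,b)\in T\}$ is a subgroup for every $a$.

In either case $T$ contains the *axes* $(A\times\{0\})\cup(\{0\}\times B)$. Sets with both properties are studied in additive combinatorics as transverse sets [4].

**Lemma 2.3.** *Let $T_0'\subseteq T_1\subseteq T_1'\subseteq\dots\subseteq T_k\subseteq T_k'$, where each $T_j$ is S-closed and each $T_j'$ is E-closed. If $\Omega,M\in\mathcal M(T_0')$, then $\mathcal E_k\subseteq\mathcal M(T_k')$.*

*Proof.* All these spaces contain $I$ and $J$ and consist of symmetric matrices. By (2.1), $\mathcal M(T_j)$ is closed under matrix products, so $\operatorname{Alg}$ preserves it. Likewise $\mathcal M(T_j')$ is closed under entrywise products. On a finite set any function agrees with a polynomial, so $\operatorname{Ent}$ preserves $\mathcal M(T_j')$. The claim follows by induction on $j$. ∎

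**Remark 2.4.** Algorithm 1 is strong enough to solve (1.1) exactly. A strictly increasing chain of transpose-closed algebras of $n\times n$ matrices has at most $2n$ terms [14, Theorem 5]. Hence $\mathcal E_k=\mathcal E_{2n}$ for $k\ge2n$. By Proposition 2.1 and coercivity, this subspace contains a minimizer. Any lower bound must therefore let $n$ grow with $k$.

**Remark 2.5.** Algorithm 1 does not cover random starting matrices or sketches, updates of selected rows or entries, or direct solution of general linear systems in $n^2$ unknowns. It covers a truncated SVD only if equal singular values are kept or discarded together.

## 3. A Polynomial Lower Bound for Matrix Completion

We encode a layered graph in a completion problem. Each vertex contributes a low-rank summand to the solution, and each edge forces two summands to agree on certain blocks. A method advances by one layer per round. Completing all the summands costs one unit of nuclear norm per vertex. Stopping at a layer costs about one unit per *edge* leaving it, which in a dense graph is far more.

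Let $k\ge0$, let $q\ge8(k+1)$ be a power of two, and put
$$\ell=2k+2,\qquad s=\lfloor q/(2\ell)\rfloor\ge2.$$
Since $s(\ell+1)\le3q/4\le q-1$, there are disjoint sets $V_0,\dots,V_\ell\subseteq\mathbb F_q\setminus\{0\}$ of size $s$. Let $V=V_1\cup\dots\cup V_\ell$; the set $V_0$ is not part of $V$. Two elements of $V$ are *adjacent* if they lie in consecutive layers.

Let $A$ be the space of polynomials of degree at most two over $\mathbb F_q$, and let $B=\mathbb F_q^2$. Thus $n=q^5$. For distinct $\theta,\eta\in\mathbb F_q$ define
$$\Pi_\theta=\{a\in A:a(\theta)=0\},\qquad L_{\theta\eta}=\Pi_\theta\cap\Pi_\eta,\qquad b_\theta=(\theta,\theta^3)\in B.$$
We abbreviate $Q_{b_\theta}$ to $Q_\theta$ and use three facts.

- **(a)** A nonzero $a\in A$ has at most two roots. In particular, the sets $L_{\theta\eta}\setminus\{0\}$ are disjoint for distinct pairs $\{\theta,\eta\}$.
- **(b)** $|\Pi_\theta|=q^2$ and $|L_{\theta\eta}|=q$. If $\theta,\eta,\eta'$ are distinct, then $L_{\theta\eta}+L_{\theta\eta'}=\Pi_\theta$.
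- **(c)** The vectors $b_\theta$ for $\theta\in V$, and $b_\theta+b_\eta$ for pairs $\{\theta,\eta\}\subseteq V$, are nonzero and all distinct.

Fact (c) is the usual property of double-error-correcting BCH codes. If $c=\theta+\eta\ne0$, then $\theta^3+\eta^3=c^3+c\theta\eta$. So $b_\theta+b_\eta$ determines the sum and the product of $\theta$ and $\eta$, and hence the pair. Taking $\eta=0$ covers the vectors $b_\theta$.

The matrix to be recovered is
$$\bar X=\sum_{\theta\in V}\ \sum_{a\in\Pi_\theta}K_{a,b_\theta}.$$
The matrix $q^{-2}\sum_{a\in\Pi_\theta}P_a$ is an orthogonal projection of rank $q$. Hence $q^{-2}\bar X$ is an orthogonal projection of rank $qs\ell$, and
$$\|\bar X\|_*=q^3s\ell,\qquad\|\bar X\|_F^2=q^5s\ell. \tag{3.1}$$

An entry of type $(a,\tau)$ is observed in exactly the following cases:

- **(O1)** $a=0$, or $a$ has no root in $V$;
- **(O2)** $a\neq0$ has one root in $V_0$ and one in $V_1$;
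- **(O3)** $a\ne0$ has two adjacent roots $\theta,\eta\in V$, and $\chi_{b_\theta}(\tau)\ne\chi_{b_\eta}(\tau)$.

Let $M=\Omega\circ\bar X$. By (2.2), $\bar X$ vanishes on the entries in (O3). With
$$N_{\theta\eta}=\frac1q\sum_{a\in L_{\theta\eta}\setminus\{0\}}P_a,$$
we therefore have
$$M=\sum_{\theta\in V}K_{0,b_\theta}+q\sum_{\theta\in V_0,\ \eta\in V_1}N_{\theta\eta}\otimes Q_\eta. \tag{3.2}$$

**Lemma 3.1.** *$\bar X$ is the unique matrix of minimum nuclear norm that satisfies $\Omega\circ X=M$.*

*Proof.* The diagonal is observed. So every feasible $X$ has $\|X\|_*\ge\operatorname{tr}X=\|\bar X\|_*$, with equality exactly when $X$ is symmetric positive semidefinite. It remains to show that only one feasible $X$ has this property.

For such an $X$, put $g_{u,b}=X^{1/2}(\delta_u\otimes h_b)$, where $\delta_u$ is a coordinate vector of $\mathbb R^A$. The inner products of these vectors determine $X$. They satisfy
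$$\langle g_{u,b},g_{v,b'}\rangle=h_b^\top X[u,v]\,h_{b'},$$
where $X[u,v]$ is the $(u,v)$ block of $X$. The diagonal blocks are observed and equal $\sum_{\theta\in V}Q_\theta$. So $g_{u,\theta}:=g_{u,b_\theta}$ is a unit vector for $\theta\in V$, and all other $g_{u,b}$ vanish.

We show by induction on $i$ that, for $\eta\in V_i$, the vector $g_{u,\eta}$ depends only on the value $u(\eta)$. Take $\theta\in V_{i-1}$ and $u+v\in L_{\theta\eta}\setminus\{0\}$.

- If $i=1$, then $X[u,v]=Q_\eta$ by (O2). So $\langle g_{u,\eta},g_{v,\eta}\rangle=1$.
- If $i>1$, then $X[u,v]$ vanishes on the support of $Q_\eta-Q_\theta$ by (O3). So $\langle g_{u,\eta},g_{v,\eta}\rangle=\langle g_{u,\theta},g_{v,\theta}\rangle$, which is 1 by induction.

In both cases $g_{u,\eta}=g_{v,\eta}$. Since $s\ge2$, fact (b) shows that $g_{u,\eta}$ is unchanged when $u$ is translated by any element of $\Pi_\eta$. This completes the induction.

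Now let $(\theta,c)\ne(\eta,c')$ belong to $V\times\mathbb F_q$. There are $u,v\in A$ with $u(\theta)=c$ and $v(\eta)=c'$ such that $u+v$ is a nonzero constant. By (O1), $X[u,v]=0$. So the vectors attached to $(\theta,c)$ and $(\eta,c')$ are orthogonal. All inner products are now determined, and hence so is $X$. ∎

The next lemma shows that a method advances by at most one layer per round.

**Lemma 3.2.** *Every $X\in\mathcal E_k$ has the form $\sum x_{a,b}K_{a,b}$. If $a\ne0$, $\eta\in V_i$ with $i>k$, and $x_{a,b_\eta}\ne0$, then $i=k+1$ and $a\in L_{\theta\eta}$ for some $\theta\in V_k$.*

*Proof.* For $0\le j\le k$, let $T_j$ be the union of the axes and the following sets:

- $\Pi_\theta\times\{b_\theta\}$, for $\theta\in V_1\cup\dots\cup V_j$;
- $L_{\theta\eta}\times\{b_\theta+b_\eta\}$, for pairs $\{\theta,\eta\}\subseteq V$ that are adjacent or are contained in $V_1\cup\dots\cup V_j$.

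Let $T_j'$ be obtained from $T_j$ by adding $L_{\theta\eta}\times\{b_\eta\}$ for all $\theta\in V_j$ and $\eta\in V_{j+1}$. These sets are nested as in Lemma 2.3. By (c), each $T_j$ is S-closed.

To see that $T_j'$ is E-closed, fix $a\ne0$ and let $S=\{b:(a,b)\in T_j'\}$. If $a$ has at most one root in $V$, then $S$ contains $0$ and at most one other vector, so it is a subgroup. Otherwise, by (a), $a$ has exactly two roots, say $\theta\in V_i$ and $\eta\in V_{i'}$ with $1\le i\le i'$. Then $S$ is given by the following table.

| | $\theta,\eta$ adjacent | $\theta,\eta$ not adjacent |
|---|---|---|
| $i'\le j$ | $\{0,b_\theta,b_\eta,b_\theta+b_\eta\}$ | $\{0,b_\theta,b_\eta,b_\theta+b_\eta\}$ |
| $i\le j<i'$ | $\{0,b_\theta,b_\eta,b_\theta+b_\eta\}$ | $\{0,b_\theta\}$ |
| $j<i$ | $\{0,b_\theta+b_\eta\}$ | $\{0\}$ |

Each of these sets is a subgroup.

By (3.2), $M\in\mathcal M(T_0')$. The mask $\Omega$ is a sum of terms $|B|K_{a,0}$, from (O1) and (O2), and terms $\frac12|B|(K_{a,0}-K_{a,b_\theta+b_\eta})$, from (O3). So $\Omega\in\mathcal M(T_0')$ as well. Lemma 2.3 gives $\mathcal E_k\subseteq\mathcal M(T_k')$, which implies the claim. ∎

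We now construct a dual certificate that is valid on $\mathcal E_k$. It sends equal flow along all edges up to the layer that has been reached. Its norm is bounded by the computation behind Dillon's partial spread construction of bent functions [10].

**Lemma 3.3.** *Let $\Phi=q^2(q-1)s^2$. There is a matrix $W'=\Omega\circ W'$ with*
$$\langle W',M\rangle=\Phi,\qquad\|W'\|_\infty\le2q^{-3},\qquad\|W'\|_F^2\le\Phi,$$
*such that $\|X\|_*\ge\langle W',X\rangle$ for every $X\in\mathcal E_k$.*

*Proof.* Since $k+2\le\ell$, we may define
$$W=\sum_{i=1}^{k+1}\sum_{\theta\in V_i}\Big(\sum_{\eta\in V_{i-1}}N_{\theta\eta}-\sum_{\eta\in V_{i+1}}N_{\theta\eta}\Big)\otimes Q_\theta .$$
The eigenvalue of $N_{\theta\eta}$ on $\chi_\xi$ is $\mathbf 1[\xi\perp L_{\theta\eta}]-1/q$. The layers have equal size, so the terms $1/q$ cancel. Hence for $\theta\in V_i$ with $1\le i\le k+1$, the eigenvalue of $W$ indexed by $(\xi,b_\theta)$ is
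$$\#\{\eta\in V_{i-1}:\xi\perp L_{\theta\eta}\}-\#\{\eta\in V_{i+1}:\xi\perp L_{\theta\eta}\}.$$
If $\xi\perp\Pi_\theta$, this equals $s-s=0$. Otherwise, by (b), $\xi$ is orthogonal to at most one of the $L_{\theta\eta}$. All remaining eigenvalues of $W$ vanish. Thus $\|W\|\le1$.

Regrouping the terms gives $W=W'-W''$, where
$$W'=\sum_{\theta\in V_0,\ \eta\in V_1}N_{\theta\eta}\otimes Q_\eta+\sum_{i=1}^k\ \sum_{\theta\in V_i,\ \eta\in V_{i+1}}N_{\theta\eta}\otimes(Q_\eta-Q_\theta),$$
$$W''=\sum_{\theta\in V_{k+1},\ \eta\in V_{k+2}}N_{\theta\eta}\otimes Q_\theta .$$
By Lemma 3.2 and (a), $W''$ is orthogonal to $\mathcal E_k$. So $\|X\|_*\ge\langle W,X\rangle=\langle W',X\rangle$ for $X\in\mathcal E_k$.

The first sum in $W'$ is supported on the entries in (O2), and the second on those in (O3). By (a), the terms have disjoint supports. Therefore $\|W'\|_\infty\le2/(q|B|)=2q^{-3}$.

Finally, $W'$ has coefficients $\pm1/q$ on $(2k+1)s^2(q-1)$ cells. It shares with $M$ exactly the $s^2(q-1)$ cells of its first sum. Since $|A|=q^3$, we get $\langle W',M\rangle=\Phi$ and $\|W'\|_F^2=(2k+1)\Phi/q\le\Phi$. ∎

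We can now state the main result.

**Theorem 3.4.** *Let $k\ge0$ and $n=q^5$, where $q\ge8(k+1)$ is a power of two. There are a mask $\Omega$ and a matrix $\bar X$ such that, with $M=\Omega\circ\bar X$, the following hold.*

*(i) At least half of each row and column is observed. The matrix $\bar X$ is a multiple of an orthogonal projection with constant diagonal and rank at most $n^{2/5}/2$. It is the unique completion of minimum nuclear norm.*

*(ii) For every $\rho\in[1/\sqrt n,\infty]$ and every $X\in\mathcal E_k$,*
$$F(X)\ge\frac{n^{1/5}}{16(k+1)^2}\,F^*.$$

*(iii) For every $\lambda\in(0,1]$ and every $X\in\mathcal E_k$,*
$$G(X)\ge\frac{n^{1/5}}{32(k+1)^2}\,G^*.$$

*(iv) Every $X\in\mathcal E_k$ satisfies $\|X-\bar X\|_F\ge0.7\,\|\bar X\|_F$.*

*Proof.* An entry of type $(a,\tau)$ can be missing only if $a$ has a root in $V$. This happens for at most $s\ell q^2\le|A|/2$ polynomials. The rank of $\bar X$ is $qs\ell\le q^2/2$, and all diagonal entries have the same type. Together with Lemma 3.1, this proves (i).

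Since $s\ge2$, we have $s\ge\frac23(s+1)>q/(3\ell)$. Also $1-1/q\ge3/4$. So (3.1) gives
$$\frac{\Phi}{\|\bar X\|_*}=\Big(1-\frac1q\Big)\frac s\ell\ge\frac q{4\ell^2}=\frac{n^{1/5}}{16(k+1)^2}. \tag{3.3}$$

Let $X\in\mathcal E_k$ and $Z=M-\Omega\circ X$. By Lemma 3.3,
$$\|X\|_*+\langle W',Z\rangle\ge\langle W',M\rangle=\Phi. \tag{3.4}$$
Since $\|W'\|_\infty\le2q^{-3}\le q^{-5/2}\le\rho$, this yields $F(X)\ge\Phi$. As $F^*\le\|\bar X\|_*$, part (ii) follows from (3.3).

Next,
$$\tfrac12\|Z\|_F^2\ge\lambda\langle W',Z\rangle-\tfrac12\lambda^2\|W'\|_F^2.$$
With (3.4) this gives $G(X)\ge\lambda\Phi-\lambda^2\Phi/2\ge\lambda\Phi/2$. As $G^*\le\lambda\|\bar X\|_*$, part (iii) follows.

By Lemma 3.2, $X$ has coefficient zero on all cells $(a,b_\theta)$ with $a\ne0$ and $\theta$ in the last $\ell/2$ layers. Hence
$$\|X-\bar X\|_F^2\ge\tfrac12(1-q^{-2})\|\bar X\|_F^2\ge0.49\,\|\bar X\|_F^2,$$
which proves (iv). ∎

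**Corollary 3.5.** *Let $n$ be a power of 32, let $\rho\in[1/\sqrt n,\infty]$, and let $C\ge1$. An alternating SVD method that returns a $C$-approximate solution of every $n\times n$ instance of (1.1) needs at least $n^{1/10}/(4\sqrt C)-1$ rounds.*

*Proof.* If $k$ is smaller than this number, then $n^{1/5}>16C(k+1)^2\ge8(k+1)$. So Theorem 3.4(ii) applies with a factor larger than $C$. Moreover $F^*>0$, because $M\ne0$. ∎

**Remark 3.6.** The nonzero singular values of $\bar X$ are equal, and so are the leverage scores of its rows. The instance is hard because of the pattern of the observed entries. There is thus no conflict with the iteration counts reported in [12] for random patterns.

**Remark 3.7.** By (2.2), the first row of $\sum x_{a,b}K_{a,b}$ is a multiple of the Walsh–Hadamard transform of its vector of eigenvalues. The nuclear norm is the $\ell_1$ norm of that vector. So the same example gives an $\Omega(n^{1/10})$ lower bound for constant-factor approximation in basis pursuit with a partial Walsh–Hadamard matrix. It applies to methods that alternate this transform with coordinatewise maps that do not depend on the position.

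## 4. Tight Bounds for RPCA and Regularized Matrix Completion

To match Proposition 2.1 we need a chain whose length is proportional to $\sqrt n$. We replace the dense graph of Section 3 by a cycle whose links are crossed alternately by SVDs and by entrywise maps. The alternation follows [1, 21]. The use of parities to slow a refinement process goes back to [6, 11].

Let $k\ge1$, $A=B=\mathbb F_2^d$, $D=2^d$ and $n=D^2$. Put $p=4k+2$, assume $D\ge24p$, and let
$$r=\lfloor D/(24p)\rfloor,\qquad m=rp,\qquad\text{so that}\qquad24m\le D\le48m. \tag{4.1}$$

**Lemma 4.1.** *There are $a_i,c_i\in\mathbb F_2^d$, $i\in\mathbb Z_m$, such that, with $d_i=a_{i-1}+a_i$, the $6m$ vectors*
$$a_i,\quad d_i,\quad c_i,\quad c_i+d_i,\quad c_i+a_{i-1},\quad c_i+a_i$$
*are nonzero and distinct.*

*Proof.* We choose the vectors greedily. Let $U$ consist of $0$ and the listed vectors determined so far.

Take $a_1\ne0$. For $1<i\le m$, take $a_i\notin U\cup(U+a_{i-1})$, and require also $a_m\notin U+a_1$. At this stage $|U|\le2m$, so fewer than $D$ vectors are excluded. The new vectors lie outside $U$. They differ from each other because $a_{i-1}\ne0$ and because $0,a_1,a_{m-1}$ are distinct.

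Next choose $c_1,\dots,c_m$ in turn. The subgroup $\{0,a_{i-1},a_i,d_i\}$ has $D/4\ge6m$ cosets, while $|U|<6m$. Take $c_i$ in a coset that misses $U$. ∎

Let $H_i=\operatorname{span}\{a_{i-1},a_i,c_i\}$ and $H_i^0=\operatorname{span}\{c_i,d_i\}$. Define cells $e_j$, for $j\in\mathbb Z_{2m}$, by
$$e_{2i-1}=(a_i,a_{i-1}),\qquad e_{2i}=(a_i,a_i).$$
*Link* $j$ joins the indices $j-1$ and $j$. The cells $e_{j-1}$ and $e_j$ lie in the set $\Gamma_j$, where
$$\Gamma_{2i-1}=H_i\times\{a_{i-1}\},\qquad\Gamma_{2i}=\{a_i\}\times H_i .$$
Define $\Gamma_j^0$ in the same way, with $H_i^0$ in place of $H_i$. For $Z\subseteq\mathbb Z_{2m}$, let $T(Z)$ be the union of the axes and the following:

- all the sets $\Gamma_j^0$;
- the cells $e_j$ with $j\in Z$;
- the sets $\Gamma_j$ with $j-1,j\in Z$.

Note that $e_j\in T(Z)$ only if $j\in Z$.

**Lemma 4.2.** *If $Z$ contains both ends or neither end of every even link, then $T(Z)$ is E-closed. If the same holds for every odd link, then $T(Z)$ is S-closed.*

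*Proof.* For the first claim, fix $a\ne0$ and let $S=\{b:(a,b)\in T(Z)\}$.

If $a$ is none of the $a_i$, then by Lemma 4.1 it lies in at most one $H_i$. So $S$ contains $0$ and at most one other vector.

If $a=a_i$, the only cells with first coordinate $a$ in a set $\Gamma_j$ with $j$ odd are $e_{2i-1}$ and $e_{2i}$. These are the ends of link $2i$, and they belong to $\Gamma_{2i}$. So $S=H_i$ if both ends are in $Z$, and $S=H_i^0$ if neither is.

The second claim follows by exchanging the two coordinates. For $b=a_{i-1}$, the only cells with second coordinate $b$ in a set $\Gamma_j$ with $j$ even are the ends of link $2i-1$. ∎

We divide the links into three classes:

- $\mathcal O$, the $m$ odd links;
- $\mathcal P$, the $r$ *pinned* links, whose indices are multiples of $2p$;
- $\mathcal F$, the other $m-r$ even links.

Let
$$Z_t=\bigcup_{j\in\mathcal P}\{j-1-t,\dots,j+t\}.$$
By Lemma 4.2, $T(Z_t)$ is E-closed for even $t$ and S-closed for odd $t$.

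Put $E_j=K_{e_j}$, and for any matrix $X$ write $x_j=\langle X,E_j\rangle/D$. If $\Omega,M\in\mathcal M(T(Z_0))$, then Lemma 2.3 gives
$$x_j=0\qquad\text{for all }X\in\mathcal E_k\text{ and }j\notin Z_{2k}. \tag{4.2}$$
The set $Z_{2k}$ has $r(4k+2)=m$ elements.

For $j\in\mathcal P$, we call the paths $j,\dots,j+2k+1$ and $j-1,\dots,j-2k-2$ *arcs*. The $2r$ arcs are disjoint. Each starts at an end of a pinned link, crosses $k+1$ links of $\mathcal O$ and $k$ links of $\mathcal F$, and ends outside $Z_{2k}$.

Finally, define
$$C_{2i-1}=K_{c_i,a_{i-1}}+K_{c_i+d_i,a_{i-1}},\qquad C_{2i}=K_{a_i,c_i}+K_{a_i,c_i+d_i},\qquad E_j^\pm=E_{j-1}\pm E_j,$$
$$X^*=\sum_{j\in\mathcal O}(C_j+E_j^+),\qquad W_{\mathcal O}=\frac12\sum_{j\in\mathcal O}C_j,\qquad W_{\mathcal F}=\frac12\sum_{j\in\mathcal F}C_j .$$
For $j\in\{2i-1,2i\}$, the character sums in (2.2) for $C_j$ and $E_j^\pm$ are
$$\chi_{c_i}(1+\chi_{d_i})\qquad\text{and}\qquad\chi_{a_{i-1}}(1\pm\chi_{d_i}). \tag{4.3}$$
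For odd $j$ these are the eigenvalues with $b=a_{i-1}$. For even $j$ they are $D$ times the entries with $a=a_i$.

The three characters in (4.3) are independent. So the sum for $C_j+E_j^+$ is $\pm4$ at a quarter of the points and zero elsewhere. Hence
$$\operatorname{rank}X^*=mD/4,\qquad\|X^*\|_*=mD,\qquad\|X^*\|_F^2=4mD. \tag{4.4}$$

**Lemma 4.3.** *For all $\omega,\epsilon_j,\epsilon_j'\in[-1,1]$,*
$$\Big\|W_{\mathcal O}-\omega W_{\mathcal F}+\frac12\sum_{j\in\mathcal O}\epsilon_jE_j^-\Big\|\le1, \tag{4.5}$$
$$\Big\|W_{\mathcal O}-W_{\mathcal F}+\frac12\sum_{j\in\mathcal F}\epsilon_jE_j^-+\frac12\sum_{j\in\mathcal P}(\epsilon_jE_{j-1}+\epsilon_j'E_j)\Big\|_\infty\le\frac1D. \tag{4.6}$$

*Proof.* By (4.3), the eigenvalues in (4.5) with $b=a_{i-1}$ are the values of
$$\tfrac12\chi_{c_i}(1+\chi_{d_i})+\tfrac12\epsilon_{2i-1}\,\chi_{a_{i-1}}(1-\chi_{d_i}).$$
At each point one term vanishes and the other has modulus at most 1. Any other $b$ occurs in at most one cell, whose coefficient has modulus at most $1/2$. This proves (4.5).

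For (4.6), the same argument applies to the entries with $a=a_i$ and $2i\in\mathcal F$. Any other $a$ occurs in at most two cells, whose coefficients have modulus at most $1/2$. ∎

**Theorem 4.4.** *Let $k\ge1$, and let $\sqrt n\ge48(2k+1)$ be a power of two. There is an instance of (1.1) with $\Omega=J$ and $\rho=1/\sqrt n$ that has the following properties.*

*(i) It has a solution $X^*$ of rank at most $n/96$ with $\|X^*\|_F=\|M\|_F$. The matrix $M-X^*$ has at most $n/96$ nonzero entries in each row and column.*

*(ii) Every $X\in\mathcal E_k$ satisfies*
$$F(X)-F^*\ge\frac{\sqrt n\,\|X^*\|_F}{56(k+1)}\qquad\text{and}\qquad F(X)-F^*\ge\frac{F^*}{8k+4}.$$

*(iii) Every $X\in\mathcal E_k$ is at Frobenius distance at least $\|M\|_F/2$ from every solution.*

*Proof.* Let $Y^*=-\sum_{j\in\mathcal F}(C_j+E_j^+)$ and $M=X^*+Y^*$. The sum of $E_j^+$ over the odd links equals its sum over the even links. Therefore
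$$M=\sum_{j\in\mathcal O}C_j-\sum_{j\in\mathcal F}C_j+\sum_{j\in\mathcal P}E_j^+\in\mathcal M(T(Z_0)),\qquad\|M\|_F^2=4mD.$$
By (4.3), each row and column of $Y^*$ has $(m-r)D/4$ nonzero entries, all of modulus $4/D$. So $\rho\|Y^*\|_1=(m-r)D$, and
$$F(X^*)=(2m-r)D=\langle W_{\mathcal O}-W_{\mathcal F},M\rangle.$$

Let $X$ be any matrix. Bound $\|X\|_*$ from below by the inner product of $X$ with the matrix in (4.5), taking $\omega=1$. Bound $\rho\|M-X\|_1$ from below by the inner product of $M-X$ with the matrix in (4.6). Adding these bounds and choosing the best signs gives
$$F(X)-F(X^*)\ge\frac D2\Big(\sum_{j\in\mathcal O\cup\mathcal F}|x_{j-1}-x_j|+\sum_{j\in\mathcal P}\big(|1-x_{j-1}|+|1-x_j|\big)\Big). \tag{4.7}$$
Thus $X^*$ is optimal, and every solution has $x_j=1$ for all $j$. Part (i) follows from (4.1) and (4.4).

Now let $X\in\mathcal E_k$. By (4.2), at least $m$ of its coefficients $x_j$ vanish. So its squared distance from any solution is at least $mD=\|M\|_F^2/4$. This proves (iii).

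By (4.2) and the triangle inequality, each arc contributes at least 1 to the bracket in (4.7). Hence $F(X)-F^*\ge rD$. On the other hand, (4.1) gives
$$\sqrt n\,\|X^*\|_F=2D\sqrt{mD}\le2\sqrt{48}\,mD\le14p\,rD,\qquad F^*\le2p\,rD.$$
Since $p=4k+2$, part (ii) follows. ∎

**Theorem 4.5.** *Let $k\ge1$, let $\sqrt n\ge48(2k+1)$ be a power of two, and let $\lambda>0$. There is an instance of (1.2), with at most $n/48$ entries missing from each row and column and with a solution $X^*\ne0$, such that every $X\in\mathcal E_k$ satisfies*
$$G(X)-G^*\ge\frac{\|X^*\|_F^2}{32(k+1)^2}.$$

*Proof.* By scaling $M$ and $X$ we may assume $\lambda=1$. Let the missing entries be those of type $(a_i,\tau)$ with $2i\in\mathcal F$ and $\chi_{d_i}(\tau)=1$. There are at most $mD/2\le n/48$ of them in each row and column. Moreover,
$$\Omega=J-\frac D2\sum_{2i\in\mathcal F}(K_{a_i,0}+K_{a_i,d_i})\in\mathcal M(T(Z_0)).$$

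By (4.3), $\Omega\circ E_j^+=0$ and $\Omega\circ E_j^-=E_j^-$ for $j\in\mathcal F$. The mask leaves $W_{\mathcal O}$ unchanged, and also $E_{j-1}$ and $E_j$ for $j\in\mathcal P$. Set
$$M=\Omega\circ X^*+W_{\mathcal O}=3W_{\mathcal O}+\sum_{j\in\mathcal P}E_j^+\in\mathcal M(T(Z_0)).$$
Since $\langle W_{\mathcal O},X^*\rangle=mD=\|X^*\|_*$, expanding the square gives
$$G(X)-G(X^*)=\tfrac12\|\Omega\circ(X-X^*)\|_F^2+\|X\|_*-\langle W_{\mathcal O},X\rangle .$$

Apply Bessel's inequality to the first term, using the orthogonal matrices $E_j^-$ for $j\in\mathcal F$ and $E_{j-1},E_j$ for $j\in\mathcal P$. Apply (4.5) with $\omega=0$ to the remaining terms. This yields
$$\frac{G(X)-G(X^*)}D\ge\frac14\sum_{j\in\mathcal F}(x_{j-1}-x_j)^2+\frac12\sum_{j\in\mathcal P}\big((1-x_{j-1})^2+(1-x_j)^2\big)+\frac12\sum_{j\in\mathcal O}|x_{j-1}-x_j|. \tag{4.8}$$
In particular, $X^*$ is optimal.

Let $X\in\mathcal E_k$ and $t=1/(2k+1)\le1/2$. For every real $z$,
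$$z^2/4\ge t|z|-t^2,\qquad z^2/2\ge t|z|-t^2/2,\qquad|z|/2\ge t|z|.$$
By (4.2) and the triangle inequality, each arc therefore contributes at least $t-(k+\frac12)t^2=t/2$ to the right side of (4.8). Hence
$$G(X)-G^*\ge\frac{rD}{2k+1}=\frac{\|X^*\|_F^2}{8(2k+1)^2}\ge\frac{\|X^*\|_F^2}{32(k+1)^2}.\qquad∎$$

**Corollary 4.6.** *Let $k\ge1$, and let $\sqrt n\ge48(2k+1)$ be a power of two. Over instances that have a solution of Frobenius norm at most $R$, the best worst-case error of a $k$-round alternating SVD method is $\Theta(\sqrt n\,R/k)$ in Example 2 and $\Theta(R^2/k^2)$ in Example 3. In Example 3 the worst case is also taken over $\lambda$.*

*Proof.* Rescale the instances of Theorems 4.4 and 4.5 so that $\|X^*\|_F=R$, and compare with Proposition 2.1. ∎

**Remark 4.7.** Taking $k$ as large as Theorem 4.4 allows shows that fully observed RPCA can require $\Omega(\sqrt n)$ rounds merely to come within less than $\|M\|_F/2$ of a solution. The zero matrix is already within $\|M\|_F$ of one.

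## 5. Conclusion

For fully observed RPCA and $k=O(\sqrt n)$, no alternating SVD method improves on the bound for FALM by more than an absolute constant. The same holds for the accelerated rate in regularized matrix completion. When entries are missing, even a constant-factor approximation requires a polynomial number of rounds in the worst case.

Three questions are not settled here.

1. The number of rounds needed for a constant-factor completion lies between $\Omega(n^{1/10})$ and $O(n^{1/2})$. We do not know the exponent.
2. For fully observed RPCA, our example excludes only approximation factors below $1+1/(8k+4)$. We do not prove a polynomial lower bound for constant factors in that case.
3. The proofs rely on exact symmetries. They give no bound for methods that break these symmetries, for example by random sampling.
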